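# Equitable loads on a path in near-linear time

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the choice of $p$ facilities among the $n$ nodes of a path so that, with every demand served by a closest facility, the largest load is as small as possible. Berman, Drezner, Tamir and Wesolowsky solved this problem in $O(pn^3)$ time when a tied demand goes to one facility, and in $O(p^5n^7)$ time when it may be split. We solve both versions exactly and deterministically in $O(n\log^2 n)$ time for every $p$. For integer data on a word RAM the time is $O(n\log n\log\log n)$. Whether a given capacity suffices is decided in $O(n\log n)$ time, and for fixed $p$ the optimum is found in $O(n\log n)$ expected time. We also prove an $\Omega(n\log n)$ lower bound for algebraic computation trees when $3\le p\le n/2$, so the last two bounds are optimal in that model and range.

**Keywords** Equitable loads · Facility location · Path · Parametric search · Lower bound

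## 1 Introduction

Suppose that $p$ identical facilities are to be opened at nodes of a network, and that customers always travel to a closest facility. The planner controls only the locations, and wants the common capacity of the facilities to be as small as possible. Berman et al. (2009) studied two versions of this problem. In problem $P_1$, a node with several closest facilities is assigned to one of them. In problem $P_2$, its demand may be divided among them.

For a path with $n$ nodes they solved both problems in $O(n)$ time when $p=2$. For general $p$ they gave an $O(pn^3)$ dynamic program for $P_1$ and outlined an $O(p^5n^7)$ algorithm for $P_2$. They also gave an $O(n^3\log n)$ search procedure for $P_1$, which tests whether *at most* $p$ facilities suffice. We are not aware of any later improvement of these bounds.

Several neighboring problems have been treated. Hakimi et al. (1992) proved that a load balancing problem for Voronoi partitions is NP-hard on general networks. Ducoffe (2022) considered adding one facility to a given set, and obtained a linear bound on paths with unit lengths. A polynomial algorithm for minimizing the range of the loads on a path has also appeared (*Annals of Operations Research*, doi:10.1007/s10479-014-1617-3). Without the closest assignment rule, $P_1$ becomes min-max path partitioning, which takes linear time (Frederickson and Zhou 2017). The absolute $(1|p)$-centroid problem on a path takes $O(n\log n)$ time (Maharaj 2026, improving Lazar and Tamir 2013).

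The last two problems have greedy feasibility tests. In our problem, moving a facility to the right moves both ends of its territory, so the rightmost choice need not be best. Moreover, an additional facility can increase the optimal value.

We prove the following for both $P_1$ and $P_2$ on a path, with exactly $p$ facilities, arbitrary positive lengths and arbitrary nonnegative weights.

| Task | Time | Theorem |
|---|---|---|
| Testing a capacity or optimizing, $3\le p\le n/2$, algebraic computation trees | $\Omega(n\log n)$ | 1 |
| Testing a capacity, any $p$ | $O(n\log n)$ | 2 |
| Optimizing, any $p$ | $O(n\log^2 n)$ | 3 |
| Optimizing, any $p$, integer data on a word RAM | $O(n\log n\log\log n)$ | 3 |
| Optimizing, fixed $p$ | $O(n\log n)$ expected | 4 |

The main new ingredient is an exchange argument. It shows that a dynamic program needs only a constant number of states per node, provided that partial solutions are compared only when their sizes agree modulo 6. The set of candidate optimal values, and the idea of searching such a set with a feasibility test, come from Berman et al. (2009). Our searches use the techniques of Frederickson and Johnson (1984), Megiddo (1983), Cole (1987) and Chan (1999).

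Section 2 formulates the problems and proves the lower bound. Section 3 develops the feasibility test, and Sect. 4 uses it to find the optimal load.

## 2 Problem definition

The nodes $1,\dots,n$ of the path are placed on the real line at $x_1<\dots<x_n$. Node $i$ has weight $w_i\ge0$. Put $W_0=0$, $W_i=w_1+\dots+w_i$ and $W=W_n$, and assume $W>0$.

For a nonempty set $S$ of nodes, called *sites*, let $\lambda(S)$ be the smallest maximum load over all allocations of the demands to closest sites. Demands are indivisible in $P_1$ and divisible in $P_2$. Given $1\le p\le n$, we seek
$$\lambda^*=\min\{\lambda(S):|S|=p\}$$
and a set attaining it. When a capacity $\lambda>0$ is given, $S$ is *feasible* if $\lambda(S)\le\lambda$. Unless stated otherwise, arithmetic operations and comparisons on real numbers take unit time. The floor function is not used as an operation.

For nodes $a<b$ define
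$$L(a,b)=\sum_{i:\,2x_i<x_a+x_b}w_i,\qquad H(a,b)=\sum_{i:\,2x_i\le x_a+x_b}w_i .$$
Let $I(a,b)$ be the set $\{L(a,b),H(a,b)\}$ in $P_1$, and the interval $[L(a,b),H(a,b)]$ in $P_2$. The definitions give
$$W_a\le L(a,b)\le H(a,b)\le W_{b-1}, \tag{1}$$
$$H(a,b)\le L(a',b')\quad\text{if } a\le a',\ b\le b',\ (a,b)\ne(a',b'). \tag{2}$$

Let $S=\{s_1<\dots<s_q\}$. A node has two closest sites only if it is the midpoint of two consecutive sites. Hence the demand served by the first $k$ sites can be any element of $I(s_k,s_{k+1})$, and these choices are independent. Thus $S$ is feasible if and only if there are numbers $y_0=0,y_1,\dots,y_q=W$, called *cuts*, with
$$y_k\in I(s_k,s_{k+1})\quad(1\le k<q),\qquad y_k-y_{k-1}\le\lambda\quad(1\le k\le q). \tag{3}$$
We call $y_{k-1}$ and $y_k$ the *left* and *right* cuts of $s_k$. By (1),
$$y_{k-1}\le W_{s_k}\le y_k. \tag{4}$$

As an example, take six nodes at $0,1,4,5,8,9$ with weights $3,1,2,2,1,3$. For $p=4$, the sites $1,2,5,6$ all receive load 3. For $p=5$, the omitted node goes to its neighbor at distance 1, and the maximum load is 4. So the problems with exactly $p$ and with at most $p$ facilities differ, and finding a smallest feasible set is not enough for the former.

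### 2.1 Complexity analysis

We first show that the linear bound for two facilities does not extend to three. We use the theorem of Ben-Or (1983): a subset of $\mathbb R^K$ accepted by an algebraic computation tree of height $h$ has at most $2^{O(K+h)}$ connected components.

**Theorem 1** *Let $3\le p\le n/2$. For both $P_1$ and $P_2$ on a path, deciding whether $\lambda^*\le\lambda$ requires $\Omega(n\log n)$ time in the algebraic computation tree model. The bound also holds for the expected time of randomized algorithms that never err.*

*Proof* Let $n$ be large, and put $K=\lfloor (n-p+3)/5\rfloor$, $D=100K^2$ and $\lambda=K-1$. For $\xi\in(2,K)^K$, build a path with the following nodes, named by their coordinates:

- nodes of weight 1 at $1,\dots,K$ and at $D+1,\dots,D+K$;
- nodes of weight 0 at $a_i=2\xi_i-10Ki$, $b_i=10Ki$ and $c_i=a_i+2D-1$, for $i=1,\dots,K$;
- *remote* nodes at $10^jD$, for $j=1,\dots,n-5K$, of which $p-3$ have weight $\lambda$ and the rest have weight 0.

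The order of the nodes does not depend on $\xi$, so the edge lengths are computed from $\xi$ in $O(n)$ operations.

Suppose that a feasible set of size $p$ exists. No remote node is the midpoint of two other nodes. Each remote node of weight $\lambda$ therefore fills one facility. The three remaining facilities, at $\sigma_1<\sigma_2<\sigma_3$, serve all $2K$ nodes of weight 1, and each has a positive load because $2\lambda<2K$.

If $\sigma_1+\sigma_2<2$, the first of them has load 0. If $\sigma_1+\sigma_2>2K$, it has load at least $K$. The same reasoning applies to the third, so
$$2\le\sigma_1+\sigma_2\le2K,\qquad 2D+2\le\sigma_2+\sigma_3\le2D+2K .$$
The first condition forces either $\sigma_1,\sigma_2\in\{1,\dots,K\}$ or $(\sigma_1,\sigma_2)=(a_i,b_i)$ for some $i$. In the former case $\sigma_3\in(2D-K,2D+2K)$, where there is no node. In the latter case $\sigma_3=c_i$.

The two midpoints of the triple $a_i,b_i,c_i$ are $\xi_i$ and $D+\xi_i-\frac12$. If $2\xi_i$ is not an integer, its loads are
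$$\lfloor\xi_i\rfloor,\qquad K-\lfloor\xi_i\rfloor+\lfloor\xi_i-\tfrac12\rfloor,\qquad K-\lfloor\xi_i-\tfrac12\rfloor .$$
If some $\xi_i$ has fractional part $1/4$, these loads are at most $\lambda$, and the triple together with the remote nodes of weight $\lambda$ is feasible. If every $\xi_i$ has fractional part $3/4$, every triple has middle load $K$, and the instance is infeasible.

Let $Q$ be the set of the $(K-2)^K$ points of the latter kind. Any two of them are separated by a hyperplane $\xi_i=j+1/4$ with $j$ an integer. They therefore lie in different components of the set of infeasible $\xi$.

Now check that $\xi\in(2,K)^K$, build the path, and run a correct algorithm for $h$ steps. By Ben-Or's theorem, at most $2^{O(n+h)}$ points of $Q$ have been declared infeasible by then. Since $K=\Theta(n)$, this is at most $|Q|/2$ for $h=cn\log n$ with a small constant $c>0$. The average running time on $Q$ is thus $\Omega(n\log n)$. Averaging over the random choices gives the randomized bound. □

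## 3 A feasibility test for problems $P_1$ and $P_2$

Throughout this section the capacity $\lambda>0$ is fixed.

### 3.1 Partial solutions and exchanges

A *chain* of length $q$ consists of sites $s_1<\dots<s_q$ and cuts $y_0=0,y_1,\dots,y_{q-1}$ such that
$$y_k\in I(s_k,s_{k+1}),\quad y_k-y_{k-1}\le\lambda\quad(1\le k<q),\qquad W_{s_q}\le y_{q-1}+\lambda .$$
Its *label* is $(q,s_q,y_{q-1})$. The inequalities (4) hold for the cuts that are defined, so every initial part of a chain is a chain. A chain and its label are *complete* if $W\le y_{q-1}+\lambda$. By (3), the feasible sets are exactly the site sets of complete chains.

A label $(q',b,y')$ *dominates* a different label $(q,b,y)$ if
$$q'\le q,\qquad q'\equiv q\pmod 6,\qquad y'\ge y .$$
A label is *efficient* if no label dominates it. The reason for the modulus will appear in Sect. 3.3. For fixed $q$ and $b$ the possible values of $y$ form a compact set. Hence every label is efficient or is dominated by an efficient label.

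The first lemma lets us pass from one chain to another without adding a facility.

**Lemma 1** *Let $S$ and $S'$ be the site sets of two chains, and let $u<v$ be consecutive elements of $S\cup S'$, not both in $S\cap S'$. Suppose that $u$ is a site of $S$ other than the last, and $v$ is a site of $S'$ other than the first. Then some $z\in I(u,v)$ is at most the right cut of $u$ in $S$ and at least the left cut of $v$ in $S'$.*

*Proof* Let $u^+\ge v$ be the successor of $u$ in $S$, and let $v^-\le u$ be the predecessor of $v$ in $S'$. It suffices to find $z\in I(u,v)$ with $H(v^-,v)\le z\le L(u,u^+)$. If $u^+>v$, then $z=H(u,v)$ works by (2). If $u^+=v$, then $v\in S\cap S'$, so $u\notin S'$ and $v^-<u$. In this case $z=L(u,v)$ works by (2). □

**Lemma 2** *In a chain with an efficient label, $W_{s_j}-W_{s_i}\le2\lambda$ implies $j-i\le16$.*

*Proof* Let $q$ be the length of the chain, and suppose that $y_{k+8}-y_k\le\lambda$ for some $k$ with $k+8\le q-1$. Delete the six sites $s_{k+2},\dots,s_{k+7}$, and choose any new cut $z\in I(s_{k+1},s_{k+8})$. By (1) and (4), $y_k\le z\le y_{k+8}$. The result is a chain of length $q-6$ with the same last site and last cut, contrary to efficiency.

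Thus $y_{k+8}-y_k>\lambda$ for all such $k$. If $j\ge i+17$, then (4) gives $W_{s_j}-W_{s_i}\ge y_{i+16}-y_i>2\lambda$. □

The next lemma is the key to the running time. We have not tried to optimize its constant.

**Lemma 3** *Let $(q,a,y)$ be an efficient label, and let $(q',a',y')$ be any label with $W_a\le W_{a'}+2\lambda$. Then $q\le q'+238$.*

*Proof* Take chains with these labels and with site sets $S$ and $S'$. Suppose that $q-q'>238$. A *run* is a maximal block of consecutive elements of $S\cup S'$ that all belong to $S\setminus S'$. Let $R_1,\dots,R_m$ be the runs from left to right. Any two runs are separated by a site of $S'$.

The sites and cuts of the second chain satisfy
$$W_{s'_1}\le\lambda,\qquad W_{s'_{k+1}}\le y'_k+\lambda\le y'_{k-1}+2\lambda\le W_{s'_k}+2\lambda .$$
Together with $W_a\le W_{a'}+2\lambda$, this shows that $W_i$ varies by at most $2\lambda$ over any run. By Lemma 2, each run has at most 17 elements.

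Let $\Delta(i)=|S\cap[1,i]|-|S'\cap[1,i]|$. Let $\alpha_j$ be its value just before $R_j$, and let $\beta_j$ be its value at the last element of $R_j$. Since $\Delta$ increases only within runs,
$$\alpha_1\le0,\qquad \beta_j\le\alpha_j+17,\qquad \alpha_{j+1}\le\beta_j,\qquad \beta_m\ge q-q'>238 .$$
For $l=0,\dots,6$, let $j_l$ be the first index with $\alpha_{j_l}>34l$. It exists because $\alpha_m>221$, and it is at least 2. By minimality, $\alpha_{j_l}\le34l+17$ and $\beta_{j_l}\le34(l+1)$. Consequently
$$1<j_0<j_1<\dots<j_6<m,\qquad g_l:=\alpha_{j_l}-\beta_{j_{l-1}}>0\quad(l=1,\dots,6).$$

Let $Z_l$ be the set of nodes strictly between the runs $R_{j_{l-1}}$ and $R_{j_l}$. In $Z_l$, the set $S$ has $g_l$ more sites than $S'$. Two of the seven partial sums of $g_1,\dots,g_6$ agree modulo 6. Hence there is a nonempty index set $M$ for which $\sum_{l\in M}g_l$ is a positive multiple of 6.

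For each $l\in M$, replace the sites of $S$ in $Z_l$ by the sites of $S'$ in $Z_l$, with the cuts of $S'$ between them. Two new cuts are needed at the ends of $Z_l$.

At the left end, the last element of $R_{j_{l-1}}$ is followed in $S\cup S'$ by a site of $S'$. This is not the first site of $S'$, because $j_{l-1}>1$. Lemma 1 supplies the cut between the two. At the right end, the first element of $R_{j_l}$ is preceded by a site of $S'$. This is not the last site of $S'$, because $j_l<m$. Lemma 1, with the chains interchanged, supplies the cut.

After all replacements, compare each site with the chain from which it was taken. Its left cut has not decreased, and its right cut, if it has one, has not increased. We therefore have a chain. It ends at $a$, its last cut is at least $y$, and its length is $q-\sum_{l\in M}g_l$. Its label dominates $(q,a,y)$, a contradiction. □

### 3.2 An algorithm for the efficient labels

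For each node $a$, let $e(a)$ be the last node with $W_{e(a)}\le W_a+2\lambda$. The function $e$ is nondecreasing and is computed in one scan. The algorithm builds lists $E_1,E_2,\dots$, where $E_q$ holds at most one label of length $q$ per node. It stores in $Y(b,r)$ the largest cut accepted so far at node $b$ with length congruent to $r$ modulo 6. Initially $Y(b,r)=-\infty$.

**Algorithm 1**

Step 1: Let $E_1=\{(1,b,0):W_b\le\lambda\}$. Update $Y$ and set $q=1$.

Step 2: If $E_q$ is empty, stop. Otherwise list, in increasing order, the nodes of
$$J_q=\bigcup_{(q,a,y)\in E_q}\{a,\dots,e(a)\}.$$

Step 3: Call $(q,a,y)\in E_q$ *eligible* for $b$ if $a<b\le e(a)$ and $L(a,b)\le y+\lambda$. For each $b\in J_q$ that has an eligible label, take the one with the largest $a$ and compute
$$z_b=\max\{z\in I(a,b):z\le y+\lambda\}.$$

Step 4: Put $(q+1,b,z_b)$ in $E_{q+1}$, with a pointer to the label used, if $W_b\le z_b+\lambda$ and $z_b>Y(b,(q+1)\bmod 6)$. Update $Y$, increase $q$ by one, and return to Step 2.

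**Lemma 4** *The list $E_q$ consists exactly of the efficient labels of length $q$. Algorithm 1 takes $O(n)$ time plus the time to sort several lists of total length $O(n)$.*

*Proof* The first claim is clear for $q=1$. Assume it for lengths up to $q$. Every triple accepted in Step 4 is a label, since it extends a chain.

Let $(q+1,b,z)$ be efficient, and let $(q,a,\bar y)$ be the label obtained by removing the last site of its chain. Choose an efficient label $(q'',a,y)$ that equals or dominates $(q,a,\bar y)$. Since $z\le\bar y+\lambda\le y+\lambda$, the triple $(q''+1,b,z)$ is also a label. Efficiency forces $q''=q$, so $(q,a,y)\in E_q$. This label is eligible for $b$, because
$$L(a,b)\le z\le y+\lambda,\qquad W_b\le z+\lambda\le y+2\lambda\le W_a+2\lambda .$$
If Step 3 selects $a$, then $z_b\ge z$. If it selects $a^*>a$, then $z_b\ge L(a^*,b)\ge H(a,b)\ge z$ by (2). Thus $(q+1,b,z_b)$ is a label. Efficiency gives $z_b=z$ and shows that the label passes Step 4.

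Conversely, suppose that an accepted label is dominated by an efficient label. The latter cannot be shorter, because of the comparison with $Y$. If it has length $q+1$, then its cut is $z_b$ by the previous paragraph, and the two labels coincide. This proves the first claim.

Suppose that a node $b$ lies in $J_q$ and in $J_{q'}$, through labels at $a$ and $a'$ respectively. Then $W_a\le W_b\le W_{a'}+2\lambda$, and likewise $W_{a'}\le W_a+2\lambda$. Lemma 3 gives $|q-q'|\le238$. Hence
$$\sum_q|J_q|\le239\,n. \tag{5}$$

It remains to implement one iteration. Since $e$ is nondecreasing, Step 2 takes $O(|J_q|)$ time. For $(q,a,y)\in E_q$, let $t$ be the last node with $W_t\le y+\lambda$. As $y\le W_a\le y+\lambda$, we have $a\le t\le e(a)$. All these nodes $t$ are found by sorting the numbers $y+\lambda$ and merging them with $(W_i)_{i\in J_q}$. With $x_{n+1}=\infty$,
$$L(a,b)\le y+\lambda\iff x_a+x_b\le2x_{t+1}.$$
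Eligibility is now tested in constant time, and a label that is ineligible for some $b>a$ is ineligible for all later nodes.

Scan $J_q$ from left to right with a stack. At node $b$, pop labels until the stack is empty or its top is eligible for $b$. The top, if there is one, is the label required in Step 3. Then push the label of $E_q$ at $b$, if it exists. The scan takes $O(|J_q|)$ time.

For each selected pair $a<b$, all nodes from $a$ to $b$ lie in $J_q$. Sorting the sums $x_a+x_b$ and merging them with $(2x_i)_{i\in J_q}$ therefore gives all the sets $I(a,b)$. The iteration takes $O(|J_q|)$ time and two sorts of at most $|J_q|$ numbers. The bound follows from (5). □

To illustrate, take the six-node path of Sect. 2 with $\lambda=3$. The algorithm produces
$$E_1=\{(1,1,0)\},\quad E_2=\{(2,2,3)\},\quad E_3=\{(3,3,4),(3,5,6)\},$$
$$E_4=\{(4,4,6),(4,6,9)\},\quad E_5=\{(5,5,8)\},\quad E_6=\{(6,6,9)\}.$$
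Since $W=12$, the complete labels are $(4,6,9)$ and $(6,6,9)$.

### 3.3 Locating exactly $p$ facilities

A label that dominates a complete label is complete. Algorithm 1 therefore finds a smallest feasible set in each residue class of sizes modulo 6 that contains one. We now show how to enlarge such a set. Assume that a feasible set exists.

Call a node $t$ *heavy* if $w_t>\lambda$. Every solution of (3) then has a cut $y_k$ strictly between $W_{t-1}$ and $W_t$. This is possible only in $P_2$, and only if $t$ is the midpoint of $s_k$ and $s_{k+1}$. Let $l_t<t<r_t$ be the innermost pair of nodes with midpoint $t$. Then
$$s_k\le l_t<t<r_t\le s_{k+1}. \tag{6}$$
Let $U$ be the set of nodes that do not lie strictly between $l_t$ and $r_t$ for any heavy $t$. By (6), every feasible set is contained in $U$. In $P_1$, the set $U$ consists of all nodes.

Also by (6), the intervals $[l_t,r_t]$ of different heavy nodes have disjoint interiors. The pair $l_t,r_t$ is found in $O(r_t-l_t)$ time by merging the distances to the left and right of $t$ until the first tie, as Berman et al. (2009) do for the median. Thus $U$ is computed in $O(n)$ time.

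**Lemma 5** *Let $S$ be a feasible set. Suppose that $|S|\le p\le|U|$, $p\equiv|S|\pmod6$ and $p\ne|U|-1$. Then $S$ is contained in a feasible set of size $p$, which can be found from $S$ and its cuts in $O(n)$ time.*

*Proof* Let $S=\{s_1<\dots<s_q\}$. Its sites divide the other nodes into *gaps* $0,\dots,q$, where gap $k$ lies between $s_k$ and $s_{k+1}$ for $1\le k<q$. Let $u_k$ be the number of nodes of $U$ in gap $k$. Call an integer $j_k$ *admissible* if $j_k=0$ or $\min(3,u_k)\le j_k\le u_k$.

We first show that any admissible numbers of sites can be added to the gaps. Put $G_0=G_q=\emptyset$, and for $1\le k<q$ define $G_k$ as follows.

(a) If $y_k$ equals $L(s_k,s_{k+1})$ or $H(s_k,s_{k+1})$, then $y_k=W_t$ for some $s_k\le t<s_{k+1}$. Put $G_k=\{t,t+1\}$.

(b) If $W_{t-1}<y_k<W_t$ and $t$ is not heavy, put $G_k=\{t-1,t,t+1\}$.

(c) If $W_{t-1}<y_k<W_t$ and $t$ is heavy, put $G_k=\{l_t,r_t\}$.

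Nodes outside $U$ occur only in gaps of type (c), strictly between $l_t$ and $r_t$. Hence $G_k\subseteq U$ and $|G_k\setminus S|\le\min(3,u_k)$. Whenever $j_k>0$, add $j_k$ nodes of $U$ from gap $k$, including all of $G_k\setminus S$.

In an unchanged gap, keep the old cut. In a changed gap of type (a) or (c), the two nodes of $G_k$ are consecutive sites, and $y_k$ is a valid cut between them. In a changed gap of type (b), site $t$ has cuts $W_{t-1}$ and $W_t$, so its load is $w_t\le\lambda$. Choose all remaining cuts arbitrarily from their sets $I$.

Apart from these sites $t$ of type (b), no site has an old cut strictly between its two new cuts. Its two cuts therefore lie in one old interval $[y_{k-1},y_k]$, and its load is at most $\lambda$. The enlarged set is feasible.

It remains to choose admissible numbers with sum $p-q$. Let $T=\sum_k u_k=|U|-q$. We claim that the sum 6 is attainable whenever $T\ge6$ and $T\ne7$.

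If $T=6$, take everything. If two of the $u_k$ are at least 3, take 3 from each. Otherwise let $A$ be the only $u_k$ that is at least 3, or $A=0$ if there is none, and put $B=T-A$. The gaps with $u_k\le2$ supply every even total up to $B$, and every total up to $B$ if $B$ is odd. We are done if $A\ge6$ or $B\ge6$. In the remaining case $A,B\le5$ and $A+B\ge8$. If $A\ge4$, take $4+2$. If $A=3$, then $B=5$, and we take $3+3$. This proves the claim.

Once a gap has been used, its remaining nodes can be added singly, so we may regard each of them as a gap of size 1. We repeat the step $(p-q)/6$ times. Before each step at least 6 nodes remain. Exactly 7 cannot remain, since that would give $p=|U|-1$. If the gaps are kept in lists for sizes 1, 2 and at least 3, the total time is $O(n)$. □

**Theorem 2** *For both $P_1$ and $P_2$ on a path, and for any $p$ and $\lambda>0$, a feasible set of exactly $p$ sites can be found, or shown not to exist, in $O(n\log n)$ time. More precisely, the time is $O(n)$ plus the time to sort lists of total length $O(n)$.*

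*Proof* Run Algorithm 1. If there is no complete label, no set is feasible. Otherwise compute $U$. If $p>|U|$, the answer is negative.

Suppose that $p\le|U|$ and $p\ne|U|-1$. By Lemmas 4 and 5, the answer is positive exactly when the algorithm has found a complete label of length $q\le p$ with $q\equiv p\pmod 6$. The pointers give its chain, and Lemma 5 enlarges it.

Finally, suppose that $p=|U|-1$, and write $U=\{v_1<\dots<v_{p+1}\}$. The $k$-th site must be $v_k$ or $v_{k+1}$. The only sets $I$ needed are $I(v_k,v_{k+1})$ and $I(v_k,v_{k+2})$. In each family the midpoints increase with $k$, so two merges compute them all. For $k=1,\dots,p$ and for each of the two choices of the $k$-th site, keep the largest last cut of a chain of this form. Each value follows from at most two preceding values in constant time. At the end, check whether one of the two labels is complete. □

## 4 Finding the optimal load

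### 4.1 An algorithm for arbitrary $p$

The following description of the optimal value is due to Berman et al. (2009). We include a short proof.

**Lemma 6** *In both problems, $\lambda^*=(W_j-W_i)/k$ for some $0\le i<j\le n$ and $1\le k\le p$.*

*Proof* In $P_1$ every cut is one of the $W_i$, so $k=1$ works. For $P_2$, fix a set $S$ of $p$ sites. Write $I(s_k,s_{k+1})=[L_k,H_k]$, with $L_0=H_0=0$ and $L_p=H_p=W$. Conditions (3) imply $L_l-H_k\le(l-k)\lambda$ for all $k<l$. Conversely, under these inequalities the cuts $y_l=\min_{k\le l}\{H_k+(l-k)\lambda\}$ satisfy (3). Thus
$$\lambda(S)=\max_{0\le k<l\le p}\frac{L_l-H_k}{l-k}, \tag{7}$$
which is positive and has the stated form. □

There are $O(pn^2)$ candidates. We search them implicitly, by ordering the numbers $W_i$ modulo the unknown capacity. We maintain an interval $(\lambda^-,\lambda^+]$ containing $\lambda^*$. A *test* applies Theorem 2 at an interior point and moves the appropriate endpoint to that point. Two known results are used.

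- In a matrix with at most $n$ rows and columns, all sorted, whose entries are computable in constant time, the entry of any given rank can be found in $O(n)$ time (Frederickson and Johnson 1984).
- Given $O(n)$ linear functions of $\lambda$, parametric sorting shrinks the interval until no two distinct functions agree at an interior point. It takes $O(n\log n)$ time plus $O(\log n)$ tests, each at a point where two of the functions cross (Cole 1987, refining Megiddo 1983).

**Algorithm 2**

Step 1: Set $\lambda^-=W/(p+1)$ and $\lambda^+=W$.

Step 2: By binary search on the ranks in the sorted matrix $(W_i/k)$, $1\le i\le n$, $1\le k\le p$, shrink the interval until its interior contains no entry.

Step 3: For $i=0,\dots,n$, let $k_i$ be the largest $k\in\{0,\dots,p\}$ with $k\lambda^+\le W_i$. Define $\rho_i(\lambda)=W_i-k_i\lambda$.

Step 4: Apply parametric sorting to $\rho_0,\dots,\rho_n$. Return $\lambda^+$ and the set given by Theorem 2 for this capacity.

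**Theorem 3** *For every $p$, Algorithm 2 solves $P_1$ and $P_2$ on a path in $O(n\log^2n)$ time. If the lengths and weights are integers that each fit in a machine word, it runs in $O(n\log n\log\log n)$ time on a word RAM.*

*Proof* The initial interval contains $\lambda^*$, since $W/p\le\lambda^*\le W$. After Step 2, for every interior point $\lambda$, the ratio $W_i/\lambda$ is less than $p+1$ and differs from $1,\dots,p$. Its integer part is therefore $k_i$, and $\rho_i(\lambda)$ is the remainder of $W_i$ modulo $\lambda$.

Suppose that $\lambda^*$ is an interior point after Step 4. By Lemma 6, $W_j-W_i=k\lambda^*$ for some $i,j$ and some integer $k\ge1$. Then $\rho_i(\lambda^*)=\rho_j(\lambda^*)$ and $k_j-k_i=k$. Two distinct functions agree at an interior point, which Step 4 excludes. Hence $\lambda^*=\lambda^+$.

Step 3 is a merge of two sorted lists. Steps 2 and 4 take $O(n\log n)$ time plus $O(\log n)$ tests. Theorem 2 gives the first bound.

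For integer data, every tested capacity has the form $(W_j-W_i)/k$ with $1\le k\le p$. Place the first node at 0 and multiply the weights by $k$. All numbers in the test are then integers of $O(1)$ words. A list of $m$ such integers can be sorted deterministically in $O(m\log\log m)$ time (Han 2004). By Theorem 2, each test takes $O(n\log\log n)$ time. □

The same bounds hold when at most $p$ facilities are allowed. The test then only asks whether Algorithm 1 finds a complete label of length at most $p$.

### 4.2 An optimal algorithm for fixed $p$

When $p$ is fixed, the randomized technique of Chan (1999) removes a logarithmic factor.

**Theorem 4** *For every fixed $p$, problems $P_1$ and $P_2$ on a path can be solved in $O(n\log n)$ expected time by a randomized algorithm that never errs.*

*Proof* For a sorted set $X$ of $m\ge p$ nodes, let $f(X)=\min\{\lambda(S):S\subseteq X,\ |S|=p\}$. All $n$ demands remain present.

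We can decide whether $f(X)\le\lambda$ in $O(m\log n)$ time. For $q=1,\dots,p$ and every $b\in X$, compute the largest last cut of a chain of length $q$ that ends at $b$ and has all its sites in $X$. This is done by the stack scan of Lemma 4, applied to $X$, without the condition $b\le e(a)$ and without the comparison with $Y$. Binary searches replace the merges. Running this procedure at $\lambda-\varepsilon$, with a symbolic infinitesimal $\varepsilon>0$, decides whether $f(X)<\lambda$ in the same time.

Choose a constant integer $g>p$ with $(1+p\ln g)\,2p/g\le1/2$. If $m<g$, enumerate the sets $S$. Each $\lambda(S)$ is found in $O(\log n)$ time, by (7) for $P_2$ and by trying the $2^{p-1}$ choices of cuts for $P_1$.

If $m\ge g$, divide $X$ into $g$ nearly equal parts. Each union of $p$ parts has at most $2pm/g$ nodes, and $f(X)$ is the minimum of $f$ over these at most $g^p$ unions. Examine the unions in random order. Solve the first recursively, and solve a later one only if the test shows that it strictly improves the best value so far.

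The $i$-th union is solved with probability at most $1/i$. The expected number of recursive calls is therefore at most $1+p\ln g$, and the expected time satisfies
$$T(m)\le(1+p\ln g)\,T(2pm/g)+O(m\log n).$$
By the choice of $g$, $T(m)=O(m\log n)$. Take $X$ to be the set of all nodes. □

## 5 Conclusions

Both versions of the equitable load problem on a path can be solved in $O(n\log^2n)$ time for any number of facilities. In the algebraic model, testing a capacity takes $\Theta(n\log n)$ time for $3\le p\le n/2$. In the same model, optimization takes $\Theta(n\log n)$ expected time for each fixed $p\ge3$, whereas two facilities can be located in linear time.

For variable $p$ and real data, a factor of $\log n$ remains between Theorems 1 and 3. Our bounds are asymptotic and we have not implemented the algorithms. It would be useful to find the best constant in Lemma 3, and to learn whether the exchange argument extends to cycles or to problem $P_2$ on trees.
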